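# What the augmented Lagrangian algorithm computes when the data of an infeasible convex quadratic problem are inexact

Claude

*Autonomous unpublished manuscript*

On an infeasible convex quadratic problem, the augmented Lagrangian algorithm is known to solve the closest feasible problem. This paper examines what remains of that property when all the data carry a small error $\varepsilon$ that preserves convexity. The closest feasible problem is assumed to have a nonempty bounded solution set. We first show that this set is unstable under errors in the constraint matrix, unless the objective is constant on the shifted feasible set. We then describe the iterates, for augmentation parameters bounded away from zero and with sum at most of order $1/\varepsilon$: they approach the solution set at a linear speed, and then track the solutions of a problem whose objective is more and more tilted. The best accuracy of a single run is of order $\varepsilon\log(1/\varepsilon)$ in the worst case. Two runs reach the order $\varepsilon$. When the augmentation parameter exceeds a threshold that depends on the exact problem, they do so, up to an arbitrarily small tolerance, without knowing $\varepsilon$.

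**Keywords:** augmented Lagrangian algorithm, closest feasible problem, convex quadratic optimization, error bound, inexact data, iterative regularization, stopping criterion.

**AMS Subject Classification:** 65F22, 65K05, 90C20, 90C31.

## 1 Introduction

Let $H\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, $g\in\mathbb R^n$, and $A\in\mathbb R^{m\times n}$. Let $Y:=[l,u]\subseteq\mathbb R^m$ be a nonempty box, in which infinite bounds and equalities $l_i=u_i$ are allowed. The problem

$$\inf\ \{\,q(x):=g^{\mathsf T}x+\tfrac12x^{\mathsf T}Hx\ :\ Ax\in Y\,\}\tag{1.1}$$

may be infeasible. The *smallest feasible shift* $\bar s$ is the element of least norm in $\mathcal S:=Y+\mathcal R(A)$, and the *closest feasible problem* is

$$\inf_{x\in X}\ q(x),\qquad X:=\{x:Ax+\bar s\in Y\}.\tag{1.2}$$

Given $\lambda_0\in\mathbb R^m$ and parameters $r_k>0$, the augmented Lagrangian (AL) algorithm computes

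$$(x_{k+1},y_{k+1})\in\mathop{\rm arg\,min}_{(x,y)\in\mathbb R^n\times Y}\ q(x)+\lambda_k^{\mathsf T}(Ax-y)+\frac{r_k}2\|Ax-y\|^2,\tag{1.3}$$

$$s_{k+1}:=y_{k+1}-Ax_{k+1},\qquad\lambda_{k+1}:=\lambda_k-r_ks_{k+1}.\tag{1.4}$$

Chiche and Gilbert [3; 2016] proved that, when (1.2) has a solution, $\|s_{k+1}-\bar s\|\leqslant(L/r_k)\|s_k-\bar s\|$ for all $k\geqslant1$, where $L$ depends on the problem and on $\lambda_0$. The algorithm therefore solves (1.2) with bounded parameters. When $\bar s\neq0$, the multipliers diverge like $-\sigma_k\bar s$, where

$$\sigma_k:=r_0+\dots+r_{k-1}.$$

It is noted in [3] that this growth is too slow to cause an overflow.

We ask whether the growth is also harmless when the data are inexact. There are two reasons for doubt. Any error in $A$ gets multiplied by the diverging multiplier. Furthermore, the target itself is fragile, as shown by the following problem in $x=(\xi,\zeta)$:

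$$\inf\ \{\,\tfrac12\|x\|^2\ :\ \xi-\varepsilon\zeta=0,\ \ \xi+\varepsilon\zeta=2\,\}.\tag{1.5}$$

For $\varepsilon=0$, the closest feasible problem has the solution $(1,0)$. For $\varepsilon>0$, the problem is feasible and its solution is $(1,1/\varepsilon)$.

Our answer has four parts. All of them assume that (1.2) has a nonempty bounded solution set and that the data error $\varepsilon$ is small. No constraint qualification, strict complementarity, or strict convexity is needed.

1. The behavior of (1.5) is the rule. If (1.1) is infeasible, the solution set of (1.2) is stable with respect to $A$ only when $q$ is constant on $X$ (theorem 2.5).
2. Let $E$ be the error on $A$, and let the $r_k$ be bounded away from zero. Up to $O(\varepsilon)$ and a geometrically decaying term, $s_k$ equals $\bar s$, while $x_k$ solves (1.2) with $g$ replaced by $g-\sigma_kE^{\mathsf T}\bar s$ (theorem 3.2). This holds as long as $\varepsilon\sigma_k$ stays below a constant. The stopping test of [3] does not detect this drift.
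3. A single run can reach the accuracy $O(\varepsilon\log(1/\varepsilon))$. On (1.5), no choice of parameters and stopping index improves this order (corollary 3.5 and example 3.6).
4. Two runs with a fixed parameter $r$ reach the accuracy $O(\varepsilon)$. If $r$ exceeds a problem-dependent threshold, they give the accuracy $O(\varepsilon+\eta)$ after $O(\log(1/\eta))$ subproblems, for any small tolerance $\eta$, without using $\varepsilon$ (theorem 4.1).

The results of [3] have been extended to general convex problems by Dai and Zhang [4; 2023] and by Andrews, Carpentier, and Taylor [1; 2025]. The latter allow inexact subproblem solutions with summable errors, but both works take the data as exact. Iterative regularization with a noisy right-hand side is studied in [7; 2010] for the AL algorithm, and in [10; 2022] for a primal-dual method, including on infeasible problems. Such noise does not produce the tilt described above.

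Errors in the matrix are classical when $H=I$, $g=0$, and $l=u$. Then (1.2) defines the pseudoinverse, whose discontinuity is well understood [17; 1973], and the AL algorithm is iterated Tikhonov regularization, analyzed with operator errors in [15; 1986]. In that case, a truncated singular value decomposition gives the order $\varepsilon$. Theorem 4.1 provides a counterpart of this device for inequality constraints. Estimates of order $\varepsilon$ are also known for regularization methods on *solvable* linear programs [16; 2001]. For inconsistent convex programs, see the penalty and residual methods of Skarin [12; 2014], where the principle of correcting the constraints and solving the corrected problem is standard. We know of no earlier estimate of order $\varepsilon$ for infeasible quadratic problems with inequalities and an inexact matrix, nor of a description of the AL iterates in that setting.

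### Notation

Norms are Euclidean or spectral. We write $N_Y(y)$ for the normal cone to $Y$ at $y$, $Y^\infty$ for its asymptotic cone, $P_Y$ for the projector on $Y$, and $h_Y$ for its support function.

An *$\varepsilon$-approximation* of (1.1) is a problem of the same form whose data $\hat g,\hat H,\hat A,\hat l,\hat u$ each differ from the exact ones by at most $\varepsilon$ in norm. It is required that $\hat H$ be symmetric positive semidefinite, that $\hat l\leqslant\hat u$, and that the infinite bounds be unchanged. We denote its objective by $\hat q$ and set $\hat Y:=[\hat l,\hat u]$ and $E:=\hat A-A$.

The letter $C$ denotes constants that may change from line to line. They may depend on the exact problem and on the quantities fixed in a statement, but never on $\varepsilon$, on the approximation, or on a running iteration index.

## 2 Problem structure

### 2.1 Tilted and shifted problems

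We use two classical results.

- *Hoffman's lemma* [8]. For each matrix $M$, there is a $\kappa$ such that $\operatorname{dist}(z,\{z':Mz'\leqslant b\})\leqslant\kappa\|(Mz-b)^+\|$ for all $z$ and all $b$ making that set nonempty.
- *Robinson's theorem* [11]. If the graph of a multifunction $\Phi$ is a finite union of convex polyhedra, there is a $\kappa$ such that each point $a$ has a neighborhood on which $\Phi(a')\subseteq\Phi(a)+\kappa\|a'-a\|\mathbb B$, where $\mathbb B$ is the closed unit ball. In particular, if $\Phi$ is single-valued on a convex domain, it is Lipschitz there.

For $p\in\mathbb R^n$, let $q_p(x):=p^{\mathsf T}x+\frac12x^{\mathsf T}Hx$. We call $(x,y,\lambda)$ a *$(p,t)$-triple* if

$$p+Hx+A^{\mathsf T}\lambda=0,\qquad y-Ax=t,\qquad y\in Y,\qquad\lambda\in N_Y(y).\tag{2.1}$$

These are the necessary and sufficient optimality conditions for minimizing $q_p$ subject to $Ax+t\in Y$. The solutions $(p,t,x,y,\lambda)$ of (2.1) form a finite union of convex polyhedra. A $(p,t)$-triple and a $(p,t')$-triple satisfy

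$$(\lambda-\lambda')^{\mathsf T}(t-t')=(\lambda-\lambda')^{\mathsf T}(y-y')+(x-x')^{\mathsf T}H(x-x')\geqslant0,\tag{2.2}$$

both terms of the sum being nonnegative.

Let $\operatorname{Sol}(p)$ and $\Lambda(p)$ be the sets of the $x$ and $\lambda$ components of the $(p,\bar s)$-triples. Thus $\operatorname{Sol}(p)$ is the set of minimizers of $q_p$ on $X$. Define

$$\mathcal K:=\{d:Hd=0,\ Ad\in Y^\infty\},\qquad\mathcal G:=\{p:p^{\mathsf T}d\geqslant0\ \text{for all }d\in\mathcal K\}.$$

By [6] and [3; lemma 2.2], $\operatorname{Sol}(p)\neq\varnothing$ if and only if $p$ belongs to the convex cone $\mathcal G$. The existence of a $(p,t)$-triple implies $p\in\mathcal G$, since then $p^{\mathsf T}d=-\lambda^{\mathsf T}Ad\geqslant0$ for $d\in\mathcal K$. The asymptotic cone of a nonempty $\operatorname{Sol}(g)$ is $\mathcal K\cap\{g\}^\perp$, so the two forms of the following assumption are equivalent.

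**Assumption 2.1** *The set $\operatorname{Sol}(g)$ is nonempty and bounded; that is, $g^{\mathsf T}d>0$ for all nonzero $d\in\mathcal K$.*

This assumption cannot be weakened for our purpose. If $g^{\mathsf T}d\leqslant0$ for a unit vector $d\in\mathcal K$, replacing $g$ by $g-\varepsilon d$ makes (1.3) unbounded.

Finally, since $\bar s$ is the projection of zero on $\mathcal S$,

$$A^{\mathsf T}\bar s=0\qquad\text{and}\qquad\bar s^{\mathsf T}(t-\bar s)\geqslant0\quad\text{for all }t\in\mathcal S.\tag{2.3}$$

### 2.2 Bounds that are uniform in the tilt

The analysis in [3] rests on the error bound of Delbos and Gilbert [5; 2005], which concerns a fixed objective. Here the linear term of the objective will move, possibly far, so we need constants that do not depend on it. Point (i) of the next lemma is [3; lemma 2.15]. Point (ii) adapts the Lipschitz dependence of the solutions of a linear program on its right-hand side [9].

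**Lemma 2.2 (multiplier sets)** *There is a $\kappa_0$ such that, for all $p,p'\in\mathcal G$ and $\lambda\in\Lambda(p)$,*

(i) *$\lambda-\alpha\bar s\in\Lambda(p)$ for all $\alpha\geqslant0$,*

(ii) *$\operatorname{dist}(\lambda,\Lambda(p'))\leqslant\kappa_0\|p-p'\|$.*

PROOF. [(i)] Let $(x,y,\lambda)$ be a $(p,\bar s)$-triple. Taking $t=z-Ax$ with $z\in Y$ in (2.3) shows that $-\bar s\in N_Y(y)$. As $A^{\mathsf T}\bar s=0$, $(x,y,\lambda-\alpha\bar s)$ is also a $(p,\bar s)$-triple.

[(ii)] By (2.2), $w(p):=p+Hx$ does not depend on $x\in\operatorname{Sol}(p)$. By Robinson's theorem, $w$ is Lipschitz on $\mathcal G$.

Any $x\in\operatorname{Sol}(p)$ minimizes $w(p)^{\mathsf T}(\cdot)$ on $X$. Hence, if $A^{\mathsf T}\lambda=-w(p)$, then $h_X(-w(p))=\lambda^{\mathsf T}Ax$. Since $\lambda\in N_Y(Ax+\bar s)$ means $h_Y(\lambda)\leqslant\lambda^{\mathsf T}(Ax+\bar s)$, we obtain

$$\Lambda(p)=\{\lambda:\ A^{\mathsf T}\lambda=-w(p),\ \ h_Y(\lambda)-\bar s^{\mathsf T}\lambda\leqslant h_X(-w(p))\}.$$

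As $Y$ is polyhedral, this is a finite linear system whose matrix does not depend on $p$. Its right-hand side is Lipschitz in $p\in\mathcal G$, because the polyhedral function $h_X$ is Lipschitz on its domain. Hoffman's lemma concludes the proof. □

**Lemma 2.3 (error bounds)**

(i) *There are $\gamma,\kappa>0$, independent of $p$, with the following property. For every $(p,t)$-triple $(x,y,\lambda)$ with $\|t-\bar s\|\leqslant\gamma$, there are $p^\circ\in\mathcal G$ and $x^\circ\in\operatorname{Sol}(p^\circ)$ such that*

$$\|x-x^\circ\|+\|p-p^\circ\|+\operatorname{dist}(\lambda,\Lambda(p))\leqslant\kappa\|t-\bar s\|.$$

(ii) *If $g\in\mathcal G$ and $R>0$, every $(p,t)$-triple with $\|x\|\leqslant R$ satisfies*

$$\operatorname{dist}(x,\operatorname{Sol}(g))\leqslant C(\|p-g\|+\|t-\bar s\|).$$

PROOF. [(i)] The box $Y$ has finitely many faces $F$, and each set $F+\mathcal R(A)$ is closed. Take $\gamma>0$ smaller than the distance from $\bar s$ to each of these sets that does not contain $\bar s$.

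Consider the face $F:=\{z\in Y:\lambda\in N_Y(z)\}$. It contains $y$, so $t\in F+\mathcal R(A)$, and therefore $\bar s\in F+\mathcal R(A)$. By Hoffman's lemma, there is a pair $(x^\circ,y^\circ)\in\mathbb R^n\times F$ with

$$y^\circ-Ax^\circ=\bar s\qquad\text{and}\qquad\|x-x^\circ\|\leqslant\kappa_1\|t-\bar s\|,$$

where $\kappa_1$ can be taken the same for all the faces. With $p^\circ:=p+H(x-x^\circ)$, $(x^\circ,y^\circ,\lambda)$ is a $(p^\circ,\bar s)$-triple. Thus $\lambda\in\Lambda(p^\circ)$, and lemma 2.2 gives $\operatorname{dist}(\lambda,\Lambda(p))\leqslant\kappa_0\|p-p^\circ\|$.

[(ii)] For $(p,t)$ near $(g,\bar s)$, this is Robinson's theorem. Elsewhere, the left-hand side is bounded and $\|p-g\|+\|t-\bar s\|$ is bounded away from zero. □

**Lemma 2.4 (uniform coercivity)** *Let $\mathcal P$ be a compact set such that $p^{\mathsf T}d>0$ for all $p\in\mathcal P$ and all nonzero $d\in\mathcal K$. There is an $\alpha>0$ such that, for small $\varepsilon$, every $\varepsilon$-approximation satisfies*

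$$p^{\mathsf T}x+\tfrac12x^{\mathsf T}\hat Hx\geqslant\alpha\|x\|-\frac{1+\|y-\hat Ax\|}{\alpha}\qquad\text{for all }(p,x,y)\in\mathcal P\times\mathbb R^n\times\hat Y.\tag{2.4}$$

*If $X$ is bounded, then also $\|x\|\leqslant C(1+\|y-\hat Ax\|)$ on $\mathbb R^n\times\hat Y$.*

PROOF. Suppose that, for each $j$, (2.4) fails with $\alpha=1/j$ at some $(p_j,x_j,y_j)$, for some $(1/j)$-approximation. Its left-hand side is at least $-\|p_j\|\|x_j\|$, so that $\|x_j\|\to\infty$ and $(y_j-\hat A_jx_j)/\|x_j\|\to0$.

Along a subsequence, $x_j/\|x_j\|\to d$ and $p_j\to p\in\mathcal P$. Then $Ad\in Y^\infty$. Dividing the failed inequality by $\|x_j\|$ gives $p^{\mathsf T}d\leqslant0$, and dividing it by $\|x_j\|^2$ gives $Hd=0$. This contradicts the assumption on $\mathcal P$.

If the last claim fails, the same argument yields a unit vector $d$ with $Ad\in Y^\infty$, so that $X$ is unbounded. □

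### 2.3 Instability of the closest feasible problem

Fix a matrix $E_0$, replace $A$ by $A+\varepsilon E_0$, and keep the other data. Under assumption 2.1, (2.4) shows that the resulting closest feasible problem has solutions for small $\varepsilon>0$. Let $x^\varepsilon$ be any of them.

**Theorem 2.5 (instability)** *Suppose that assumption 2.1 holds and that $\bar s\neq0$.*

(i) *Every cluster point of $x^\varepsilon$ as $\varepsilon\downarrow0$ maximizes $x\mapsto\bar s^{\mathsf T}E_0x$ on $X$. If $X$ is bounded, so is $x^\varepsilon$.*

(ii) *The convergence $\operatorname{dist}(x^\varepsilon,\operatorname{Sol}(g))\to0$ holds for every $E_0$ if and only if $q$ is constant on $X$.*

PROOF. [(i)] Let $s^\varepsilon$ be the smallest feasible shift of the perturbed problem, and let $x\in X$. Since $\bar s-\varepsilon E_0x$ is a feasible shift of that problem,

$$\|s^\varepsilon\|^2\leqslant\|\bar s\|^2-2\varepsilon\bar s^{\mathsf T}E_0x+\varepsilon^2\|E_0x\|^2.$$

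Since $s^\varepsilon+\varepsilon E_0x^\varepsilon\in\mathcal S$, (2.3) gives $\bar s^{\mathsf T}s^\varepsilon\geqslant\|\bar s\|^2-\varepsilon\bar s^{\mathsf T}E_0x^\varepsilon$. Combining the two inequalities,

$$0\leqslant\|s^\varepsilon-\bar s\|^2\leqslant2\varepsilon\,\bar s^{\mathsf T}E_0(x^\varepsilon-x)+\varepsilon^2\|E_0x\|^2.$$

Along a sequence on which $x^\varepsilon\to x^*$, we get $s^\varepsilon\to\bar s$, hence $x^*\in X$. Dividing by $\varepsilon$ gives $\bar s^{\mathsf T}E_0(x^*-x)\geqslant0$. The boundedness claim follows from lemma 2.4, since $s^\varepsilon$ is bounded.

[(ii)] If $q$ is constant on $X$, then $X=\operatorname{Sol}(g)$ is bounded and (i) gives the convergence.

Suppose now that $X\neq\operatorname{Sol}(g)$. As $\bar s\neq0$, the vector $c:=E_0^{\mathsf T}\bar s$ can be chosen freely. If $X$ is unbounded, take for $c$ a nonzero vector in $X^\infty$; then (i) forces $\|x^\varepsilon\|\to\infty$. If $X$ is bounded, one of its vertices lies outside the convex set $\operatorname{Sol}(g)$. Take a $c$ that exposes this vertex; then $x^\varepsilon$ converges to it. □

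When $X$ is bounded, it follows that, for almost every $E_0$, $x^\varepsilon$ converges to a vertex of $X$ that does not depend on the objective. For a suitable $E_0$, that vertex *maximizes* $q$ on $X$. Solving the perturbed problem to full accuracy therefore erases the role of $q$.

## 3 The algorithm with inexact data

From now on, the iterates are those of (1.3)–(1.4) applied to a fixed $\varepsilon$-approximation. The objects $\bar s$, $X$, $\operatorname{Sol}$, and $\Lambda$ still refer to the exact problem.

### 3.1 A priori bounds

For $k\geqslant1$, the optimality conditions of the subproblem read

$$\hat g+\hat Hx_k+\hat A^{\mathsf T}\lambda_k=0,\qquad\lambda_k\in N_{\hat Y}(y_k).\tag{3.1}$$

Define $y_k'\in Y$ componentwise. Its $i$th entry is $u_i$ if $(\lambda_k)_i>0$, $l_i$ if $(\lambda_k)_i<0$, and the projection of $(y_k)_i$ on $[l_i,u_i]$ otherwise. Then $\lambda_k\in N_Y(y'_k)$ and $\|y_k'-y_k\|\leqslant2\varepsilon$. Set

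$$g_k:=\hat g+E^{\mathsf T}\lambda_k+(\hat H-H)x_k,\qquad t_k:=y'_k-Ax_k.\tag{3.2}$$

By (3.1), $(x_k,y_k',\lambda_k)$ is a $(g_k,t_k)$-triple *of the exact problem*, and

$$\|t_k-s_k\|\leqslant\varepsilon(2+\|x_k\|).\tag{3.3}$$

Under assumption 2.1, there is a $b>0$ such that the ball $g+2b\mathbb B$ can serve as $\mathcal P$ in lemma 2.4. If $\mathcal K=\{0\}$, any $b$ will do.

**Lemma 3.1 (a priori bounds)** *Suppose that assumption 2.1 holds. Let $\beta,\underline r>0$ and let $b$ be as above. There are constants $M$ (independent of $b$) and $R$ such that, if $\varepsilon$ is small, $\|\lambda_0\|\leqslant\beta$, and all $r_k\geqslant\underline r$, then*

(i) *all the subproblems have solutions, and $\|s_k\|\leqslant M$ for $k\geqslant1$,*

(ii) *$\|x_k\|\leqslant R$ for every $k\geqslant1$ such that $\varepsilon\|\lambda_k\|\leqslant b$, and for every $k\geqslant1$ if $X$ is bounded.*

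PROOF. [(i)] Apply (2.4) with a fixed small ball around $g$, which contains $\hat g$. This shows that the objective of each subproblem is coercive on $\mathbb R^n\times\hat Y$.

Fix $\bar x\in\operatorname{Sol}(g)$ and take $\hat y\in\hat Y$ within $2\varepsilon$ of $A\bar x+\bar s$. Comparing $(x_1,y_1)$ with $(\bar x,\hat y)$ in the first subproblem gives

$$\tfrac{r_0}2\|s_1\|^2-C(1+\|s_1\|)\leqslant C(1+r_0).$$

Since $r_0\geqslant\underline r$, this bounds $\|s_1\|$. Next, (2.2) written for the approximate problem gives $s_{k+1}^{\mathsf T}(s_k-s_{k+1})\geqslant0$, so that $\|s_{k+1}\|\leqslant\|s_k\|$.

[(ii)] If $X$ is bounded, use (i) and the last claim of lemma 2.4. In general, we proceed in two steps.

By (3.1), $(x_k,y_k)$ minimizes $\hat q(x)+\lambda_k^{\mathsf T}(\hat Ax-y)$ on $\mathbb R^n\times\hat Y$. Comparison with $(\bar x,\hat y)$ gives $\hat q(x_k)\leqslant C(1+\|\lambda_k\|)$. By (2.4), $\|x_k\|\leqslant C(1+\|\lambda_k\|)$. Hence $\varepsilon\|x_k\|\leqslant C$, and $\|t_k\|\leqslant C$ by (3.3).

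Now let $p:=\hat g+E^{\mathsf T}\lambda_k$, which is in $g+2b\mathbb B$ when $\varepsilon\leqslant b$. Since $p+\hat Hx_k+A^{\mathsf T}\lambda_k=0$ and $\lambda_k\in N_Y(y_k')$, the point $x_k$ minimizes $p^{\mathsf T}x+\frac12x^{\mathsf T}\hat Hx$ on $\{x:Ax+t_k\in Y\}$. By Hoffman's lemma, that set contains a point of norm at most $C$. The minimal value is thus at most $C$, and (2.4) bounds $\|x_k\|$. □

### 3.2 Tracking a tilted problem

For $L>0$, we use the notation

$$\vartheta_k:=(1+r_k^2/L^2)^{-1/2},\qquad\theta_k:=\vartheta_0\cdots\vartheta_{k-1},\qquad\theta_0:=1.$$

If all $r_k\geqslant\underline r$, then $\vartheta_k\leqslant\vartheta:=(1+\underline r^2/L^2)^{-1/2}<1$. The largest of $r_0,\dots,r_{k-1}$ is at least $\sigma_k/k$, and $\vartheta_j\leqslant L/r_j$. Therefore

$$\theta_k\leqslant\vartheta^k\qquad\text{and}\qquad\theta_k\leqslant\vartheta^{k-1}kL/\sigma_k\leqslant C/\sigma_k.\tag{3.4}$$

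The following theorem is the core of the paper. Its proof compares the multipliers with points moving along $-\bar s$, an idea of Spingarn [13] also used in [3]. The new feature is that the multiplier set moves too.

**Theorem 3.2 (tracking)** *Suppose that assumption 2.1 holds and let $\beta>0$. There is an $L>0$ such that, for each $\underline r>0$, there are $T,\varepsilon_0,C>0$ with the following property. Run the AL algorithm on an $\varepsilon$-approximation with $0<\varepsilon\leqslant\varepsilon_0$, $\|\lambda_0\|\leqslant\beta$, and all $r_k\geqslant\underline r$. Then, for every $k\geqslant1$ with $\varepsilon\sigma_k\leqslant T$,*

(i) *$\|s_k-\bar s\|\leqslant C(\theta_k+\varepsilon)$ and, if $k\geqslant2$,*

$$\|s_k-\bar s\|\leqslant\frac L{r_{k-1}}\|s_{k-1}-\bar s\|+C\varepsilon,\tag{3.5}$$

(ii) *there are $p\in\mathcal G$ and $x^\circ\in\operatorname{Sol}(p)$ such that*

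$$\|x_k-x^\circ\|\leqslant C(\theta_k+\varepsilon),\qquad\|p-(g-\sigma_kE^{\mathsf T}\bar s)\|\leqslant C(\theta_k+\varepsilon+\varepsilon^2\sigma_k),$$

(iii) *$\operatorname{dist}(x_k,\operatorname{Sol}(g))\leqslant C\big(\theta_k+\varepsilon+\varepsilon\sigma_k(\|\bar s\|+\varepsilon)\big)$.*

*If $\mathcal K=\{0\}$, in particular if $H$ is positive definite, any finite $T$ can be prescribed. If $X$ is bounded, one can take $T=+\infty$.*

PROOF. [Preliminaries] By lemma 3.1, $\|\lambda_k\|\leqslant\beta+M\sigma_k$. Take $T:=b/(2M)$, or $T:=+\infty$ if $X$ is bounded. If $\mathcal K=\{0\}$, $b$ can be chosen to give any prescribed finite $T$. For small $\varepsilon$, we then have $\|x_k\|\leqslant R$ whenever $\varepsilon\sigma_k\leqslant T$. Only such indices appear below.

Set $g_0:=g$. By (3.2), (3.3), and $r_k\geqslant\underline r$,

$$\|t_{k+1}-s_{k+1}\|\leqslant C\varepsilon,\qquad\|g_{k+1}-g_k\|\leqslant C\varepsilon r_k.\tag{3.6}$$

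All the $g_k$ are in $\mathcal G$. Let $d_k:=\operatorname{dist}(\lambda_k,\Lambda(g_k))$ and $e_k:=\|t_k-\bar s\|$. With $\gamma$ and $\kappa$ from lemma 2.3, define

$$D:=1+\beta+\operatorname{dist}(0,\Lambda(g)),\qquad L:=\max(\kappa,2D/\gamma).$$

Then $d_0\leqslant D-1$, and $L$ does not depend on $\underline r$.

[One iteration] By lemma 2.2 and (3.6), there is a $\mu\in\Lambda(g_{k+1})$ with $\|\lambda_k-\mu\|\leqslant d_k+C\varepsilon r_k$, and $\mu':=\mu-r_k\bar s$ is also in $\Lambda(g_{k+1})$. The update (1.4) gives

$$(\lambda_{k+1}-\mu')+r_k(t_{k+1}-\bar s)=(\lambda_k-\mu)+r_k(t_{k+1}-s_{k+1}).$$

By (2.2) with $p=g_{k+1}$, the two terms on the left have a nonnegative scalar product. Hence, for some constant $C_1$,

$$d_{k+1}^2+r_k^2e_{k+1}^2\leqslant(d_k+C_1\varepsilon r_k)^2.\tag{3.7}$$

[Induction] Let $C_2:=C_1L/(1-\vartheta)$, and take $\varepsilon_0$ so small that $C_1\varepsilon_0\leqslant\gamma/2$ and $C_2\varepsilon_0\leqslant1$. We prove that

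$$d_k\leqslant\theta_kd_0+C_2\varepsilon\quad(k\geqslant0),\qquad d_k\leqslant Le_k\quad(k\geqslant1).\tag{3.8}$$

Assume the first inequality at index $k$, so that $d_k\leqslant D$.

- If $e_{k+1}\leqslant\gamma$, lemma 2.3 gives $d_{k+1}\leqslant\kappa e_{k+1}\leqslant Le_{k+1}$.
- If $e_{k+1}>\gamma$, (3.7) gives $\gamma r_k\leqslant D+\gamma r_k/2$, that is, $\gamma r_k/2\leqslant D$. Using (3.7) again, $d_{k+1}\leqslant2D\leqslant Le_{k+1}$.

Inserting $d_{k+1}\leqslant Le_{k+1}$ in (3.7) and using $\vartheta_kr_k\leqslant L$, we get

$$d_{k+1}\leqslant\vartheta_kd_k+C_1L\varepsilon\leqslant\theta_{k+1}d_0+(\vartheta C_2+C_1L)\varepsilon=\theta_{k+1}d_0+C_2\varepsilon.$$

This proves (3.8).

[(i)] By (3.7),

$$e_{k+1}\leqslant d_k/r_k+C_1\varepsilon.\tag{3.9}$$

With the second inequality in (3.8) and with (3.6), this yields (3.5). Since $\vartheta_kr_k$ increases with $r_k$, we have $\theta_k/r_k\leqslant\theta_{k+1}/(\vartheta\underline r)$. The first inequality in (3.8) then gives $e_k\leqslant C(\theta_k+\varepsilon)$, and (3.6) transfers this bound to $\|s_k-\bar s\|$.

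[(ii)] By (3.6), (3.8), and (3.9), $r_j\|s_{j+1}-\bar s\|\leqslant D\theta_j+C\varepsilon r_j$. Therefore

$$\|\lambda_k+\sigma_k\bar s\|=\Big\|\lambda_0-\sum_{j<k}r_j(s_{j+1}-\bar s)\Big\|\leqslant C(1+\varepsilon\sigma_k).$$

With (3.2), we obtain

$$\|g_k-(g-\sigma_kE^{\mathsf T}\bar s)\|\leqslant C(\varepsilon+\varepsilon^2\sigma_k).\tag{3.10}$$

If $e_k\leqslant\gamma$, point (ii) follows from (3.10) and lemma 2.3(i), applied to the $(g_k,t_k)$-triple. If $e_k>\gamma$, then $\theta_k\geqslant1/C$ for small $\varepsilon$, so that $\sigma_k\leqslant C$ by (3.4). As $\|x_k\|\leqslant R$, point (ii) then holds with $p=g$ and a fixed $x^\circ\in\operatorname{Sol}(g)$.

[(iii)] Combine lemma 2.3(ii), (3.10), and $e_k\leqslant C(\theta_k+\varepsilon)$. □

The drift has a simple limit on the time scale $1/\varepsilon$.

**Corollary 3.3 (slow path)** *In the setting of theorem 3.2, let $E=\varepsilon E_0$ for a fixed $E_0$ with $\|E_0\|\leqslant1$, and set $c:=E_0^{\mathsf T}\bar s$.*

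(i) *If $\varepsilon\to0$ and $k$ varies so that $\varepsilon\sigma_k\to\tau\in\,]0,T[$, then $x_k$ stays bounded and its cluster points solve*

$$\inf_{x\in X}\ q(x)-\tau\,c^{\mathsf T}x.\tag{3.11}$$

(ii) *If $H$ is positive definite, $T$ is finite, and $x(\tau)$ denotes the solution of (3.11), then $\|x_k-x(\varepsilon\sigma_k)\|\leqslant C(\theta_k+\varepsilon)$ whenever $\varepsilon\sigma_k\leqslant T$.*

(iii) *If $X$ is bounded and $c^{\mathsf T}x$ has a unique maximizer $x^*$ on $X$, there is a $\tau^*$ such that, for small $\varepsilon$, $\|x_k-x^*\|\leqslant C\varepsilon$ whenever $\varepsilon\sigma_k\geqslant\tau^*$.*

PROOF. [(i)] By (3.4), $\theta_k\to0$. Use theorem 3.2(ii) and the closedness of the graph of $\operatorname{Sol}$.

[(ii)] Use theorem 3.2(ii) and the fact that $\operatorname{Sol}$ is now single-valued and Lipschitz.

[(iii)] Take $T=+\infty$ and let $\tau:=\varepsilon\sigma_k\geqslant1$, so that $\theta_k\leqslant C\varepsilon$ by (3.4). The vector $p$ of theorem 3.2(ii) satisfies

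$$\|-(p+Hx^*)/\tau-c\|\leqslant C(1/\tau+\varepsilon).$$

Since $c$ is interior to $N_X(x^*)$, so is $-(p+Hx^*)$ when $\tau$ is large and $\varepsilon$ is small. Then $\operatorname{Sol}(p)=\{x^*\}$. □

In case (iii), the iterates first approach $\operatorname{Sol}(g)$, then track the parametric problem (3.11), and end near the vertex found in theorem 2.5.

**Remark 3.4** The revised algorithm of [3] never decreases $r_k$, so theorem 3.2 applies to it. Its stopping test cannot see the drift. Indeed, every $x^\circ\in X$ satisfies $P_Y(Ax^\circ)=Ax^\circ+\bar s$, and $A^{\mathsf T}\bar s=0$. Points (i) and (ii) of the theorem therefore give

$$\|\hat A^{\mathsf T}s_k\|+\|P_{\hat Y}(\hat Ax_k)-y_k\|\leqslant C(\theta_k+\varepsilon)$$

all along the path, however far $x_k$ is from $\operatorname{Sol}(g)$. □

### 3.3 The accuracy of a single run

**Corollary 3.5 (attainable accuracy)** *Suppose that assumption 2.1 holds, fix $\lambda_0$, and let $\varepsilon$ be small.*

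(i) *If $r_j\equiv r>0$, there is a $k=O(\log(1/\varepsilon))$ such that $\operatorname{dist}(x_k,\operatorname{Sol}(g))\leqslant C\varepsilon\log(1/\varepsilon)$.*

(ii) *If $k\geqslant1$ is fixed and $r_j\equiv\varepsilon^{-1/(k+1)}$, then $\operatorname{dist}(x_k,\operatorname{Sol}(g))\leqslant C\varepsilon^{k/(k+1)}$.*

PROOF. Use theorem 3.2(iii). For (i), take the first $k$ with $\vartheta^k\leqslant\varepsilon$. For (ii), take $\underline r=1$ and note that $\theta_k\leqslant L^k\varepsilon^{k/(k+1)}$ and $\varepsilon\sigma_k=k\varepsilon^{k/(k+1)}$. □

Both orders are sharp, as the classical filter formula for iterated Tikhonov regularization shows.

**Example 3.6 (sharpness)** Problem (1.5), with $0<\varepsilon<1$, is a $\sqrt2\,\varepsilon$-approximation of its version with $\varepsilon=0$. Start from $\lambda_0=0$ and use *any* positive parameters. Since $x_k=-\hat A^{\mathsf T}\lambda_k$ and $\hat A^{\mathsf T}\hat A=\operatorname{diag}(2,2\varepsilon^2)$,

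$$1-\xi_k=\prod_{j<k}\frac1{1+2r_j},\qquad\zeta_k=\frac1\varepsilon\Big(1-\prod_{j<k}\frac1{1+2\varepsilon^2r_j}\Big).$$

Hence

$$\|x_k-(1,0)\|\geqslant\max\Big(\big(1+2\sigma_k/k\big)^{-k},\ \frac{2\varepsilon\sigma_k}{1+2\varepsilon^2\sigma_k}\Big).$$

The first term is at least $e^{-2\sigma_k}$ and decreases with $\sigma_k$, while the second increases with $\sigma_k$. Distinguishing whether $\sigma_k$ is below or above $\frac14\log(1/\varepsilon)$ gives the lower bound $\frac13\varepsilon\log(1/\varepsilon)$ for every $k$. Using the threshold $\varepsilon^{-1/(k+1)}$ instead gives the lower bound $3^{-k}\varepsilon^{k/(k+1)}$. □

In particular, the quadratic penalty method, which is the case $k=1$ and $\lambda_0=0$, is limited to the order $\sqrt\varepsilon$.

## 4 A two-pass AL algorithm

Theorem 3.2 contains the remedy for the logarithm. The estimate of $\bar s$ does not suffer from the drift, and the leading term of the drift vanishes when $\bar s=0$. One can therefore estimate the shift in a first pass, and run the algorithm again on the shifted problem.

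It remains to decide when to stop. With exact data and a large parameter, the differences $s_{k+1}-s_k$ contract from the first iteration on [3; proposition 4.1]. A failure to contract must then come from the data errors. In [3] such a failure triggers an increase of $r_k$; here it ends the pass. This use of successive differences is related to the quasi-optimality criterion of Tikhonov and Glasko [14].

> **TWO-PASS AL ALGORITHM**
>
> Choose $\lambda_0\in\mathbb R^m$, $r>0$, and a tolerance $\eta>0$. Both passes start from $\lambda_0$ and use $r_k\equiv r$.
>
> 1. Run (1.3)–(1.4) on the available data, and let $\Delta_k:=\|s_{k+1}-s_k\|$. Stop at the first $k\geqslant2$ such that $\Delta_k\leqslant\eta$ or $\Delta_k>\frac12\Delta_{k-1}$. Set $\tilde s:=s_k$.
> 2. Run (1.3)–(1.4) with the bounds $\hat l-\tilde s$ and $\hat u-\tilde s$. Stop at the first $k\geqslant1$ such that $\|s_k\|\leqslant\eta$ or $\|s_{k+1}\|>\frac12\|s_k\|$. Set $\tilde x:=x_k$.

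**Theorem 4.1 (accuracy of order $\varepsilon$)** *Suppose that assumption 2.1 holds, let $\beta>0$, and let $\|\lambda_0\|\leqslant\beta$.*

(i) *There is an $\bar r$ such that, for each $r\geqslant\bar r$, there are $\varepsilon_0,C>0$ with the following property. For all $\varepsilon,\eta\in\,]0,\varepsilon_0]$ and every $\varepsilon$-approximation, the algorithm stops after at most $2\log_2(1/\eta)+C$ subproblems, and*

$$\operatorname{dist}(\tilde x,\operatorname{Sol}(g))+\|\tilde s-\bar s\|\leqslant C(\varepsilon+\eta).\tag{4.1}$$

(ii) *For each $r>0$, there are $\varepsilon_0,C>0$ with the following property. If $0<\varepsilon\leqslant\varepsilon_0$ and each pass is instead stopped at an index between $C\log(1/\varepsilon)$ and $1/(C\varepsilon)$, then the left-hand side of (4.1) is at most $C\varepsilon$.*

PROOF. Let (P′) be problem (1.1) with $Y$ replaced by $Y-\bar s$. It is feasible, its feasible set is $X$, and its solution set is $\operatorname{Sol}(g)$. The second pass runs on an $\varepsilon'$-approximation of (P′), for any $\varepsilon'\geqslant\varepsilon+\|\tilde s-\bar s\|$. We take the constants of lemma 3.1 and theorem 3.2, with $\underline r=r$, to be valid for both (1.1) and (P′). Set $\bar r:=5L$, which does not depend on $r$.

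[(i), first pass] Let $N$ be the stopping index. For $2\leqslant j<N$,

$$\eta<\Delta_j\leqslant2^{1-j}\Delta_1\leqslant2^{2-j}M,\tag{4.2}$$

so that $N\leqslant\log_2(1/\eta)+C$.

Let $a_k:=\|s_k-\bar s\|$ and $k_\varepsilon:=\lceil\log_2(1/\varepsilon)\rceil$. For small $\varepsilon$, we have $k_\varepsilon\geqslant2$ and $\varepsilon r(k_\varepsilon+1)\leqslant T$. By (3.5), there is a constant $C_3$ such that

$$a_{k+1}\leqslant\tfrac15a_k+C_3\varepsilon\qquad(1\leqslant k\leqslant k_\varepsilon).\tag{4.3}$$

There are three cases.

- Suppose that $N>k_\varepsilon$. Then (4.3) gives $a_{k_\varepsilon}\leqslant C\varepsilon$, and (4.2) gives $\|s_N-s_{k_\varepsilon}\|\leqslant8M\varepsilon$.
- Suppose that $N\leqslant k_\varepsilon$ and $\Delta_N\leqslant\eta$. Then $\eta\geqslant a_N-a_{N+1}\geqslant\frac45a_N-C_3\varepsilon$.
- Suppose that $N\leqslant k_\varepsilon$ and $\Delta_N>\frac12\Delta_{N-1}$. By (4.3), $\Delta_N\leqslant\frac65a_N+C_3\varepsilon$ and $\Delta_{N-1}\geqslant a_{N-1}-a_N\geqslant4a_N-5C_3\varepsilon$. Hence $a_N\leqslant5C_3\varepsilon$.

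In every case, $\|\tilde s-\bar s\|=a_N\leqslant C(\varepsilon+\eta)$. We can thus take $\varepsilon':=C_4(\varepsilon+\eta)$ with a constant $C_4\geqslant1$.

[(i), second pass] Let $N$ now be the stopping index of the second pass. We have $\|s_j\|\leqslant2^{1-j}M$ for $j\leqslant N$, and $\|s_j\|>\eta$ for $j<N$. Therefore $N\leqslant\log_2(1/\eta)+C$ and

$$\|\lambda_N\|\leqslant\beta+2rM.$$

We claim that $\|s_N\|\leqslant C\varepsilon'$. This is clear if $N>k_{\varepsilon'}$ or if $\|s_N\|\leqslant\eta$. Otherwise, (3.5) applied to (P′) gives

$$\tfrac12\|s_N\|<\|s_{N+1}\|\leqslant\tfrac15\|s_N\|+C\varepsilon',$$

which proves the claim.

Since $\lambda_N$ is bounded, lemma 3.1 gives $\|x_N\|\leqslant R$ for small $\varepsilon'$. By (3.2) and (3.3), $x_N$ belongs to a $(g_N,t_N)$-triple of (P′) with $\|g_N-g\|+\|t_N\|\leqslant C\varepsilon'$. Lemma 2.3(ii), applied to (P′), yields (4.1).

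[(ii)] With $C$ large enough, the lower bound on the indices gives $\theta_k\leqslant\varepsilon$ in both passes. The upper bound keeps the first pass in the range of theorem 3.2, so that $\|\tilde s-\bar s\|\leqslant C'\varepsilon$ with $C'$ independent of $C$. Take $\varepsilon':=(1+C')\varepsilon$. For $C$ large, the second pass also satisfies $\varepsilon'\sigma_k\leqslant\min(T,1)$. Since the smallest feasible shift of (P′) is zero, theorem 3.2(iii) bounds $\operatorname{dist}(\tilde x,\operatorname{Sol}(g))$ by a multiple of $\varepsilon+\varepsilon'+\varepsilon'^2\sigma_k=O(\varepsilon)$. □

Three comments are in order.

1. The tolerance $\eta$ in (i) may be arbitrarily smaller than $\varepsilon$ without harming the estimate. For the standard algorithm, by contrast, corollary 3.3 shows that iterating for too long can destroy the answer.
2. The order $\varepsilon$ is the best possible for any method. Translating the variable by $\varepsilon v$ changes the data by $O(\varepsilon)$ and moves a unique solution by $\varepsilon\|v\|$.
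3. Some prior information, here $r\geqslant\bar r$ or the rough size of $\varepsilon$, is unavoidable. This is Bakushinskii's argument [2]. Consider a method that uses only the data and whose error tends to zero with $\varepsilon$ around every problem satisfying assumption 2.1. It must be exact on exact data, hence return $x^\varepsilon$ on the perturbed data of section 2.3 when $H$ is positive definite. This contradicts theorem 2.5.

## 5 Perspectives

The constants above depend on the exact problem, through Hoffman constants and the margin $\gamma$. We have not tried to estimate them, and a computable upper bound on $\bar r$ for structured matrices would make theorem 4.1(i) easier to use.

We have also assumed that the subproblems are solved exactly and that the data error is the same at every iteration. Errors that change with $k$, such as rounding errors, would make the tilt $g_k$ fluctuate by amounts proportional to $\|\lambda_k\|$, so that (3.6) would have to be replaced.

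Finally, when the solution set of (1.2) is unbounded, the perturbed subproblems may have no solution. A proximal term in $x$ restores solvability. It would be interesting to know whether the tracking property survives that modification, in particular when the primal iterates diverge as well.
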